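# A Doubly Exponential Lower Bound for Data Reuse in Sparse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lasso value iteration for a sparse linear Markov decision process (SMDP) solves one regression per period. Hao et al. give each regression its own fold of the episodes. Kim, Iyengar and Zeevi run every regression on the same data and argue that the resulting dependence is harmless. We show that this can fail badly. On 3-sparse instances whose uniform policy has restricted eigenvalue at least $\sigma$, both the Lasso and its doubly robust variant need $\sigma^{-\Omega(2^H)}$ episodes of length $H$ when the data are reused. With splitting, polynomially many suffice. Tuning the penalty separately in each period still leaves a lower bound of $\sigma^{-\Omega(H)}$. We prove matching upper bounds for the Lasso and show that the large action set of our example is necessary. Finally, one thresholding step makes reuse safe for every action set.

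## 1 INTRODUCTION

Many methods in reinforcement learning (RL) compute a policy through a sequence of regressions, each taking its targets from the previous fit. In practice all regressions use the same stored transitions. In theory one often splits the data, so that each target function is independent of the sample on which it is fitted.

The choice matters in high dimensions. In an SMDP only $s$ of the $d$ features influence the transitions, and one wants guarantees that are logarithmic in $d$. Hao et al. (2021a,b) obtained such guarantees for the Lasso by splitting the $n$ episodes into $H$ folds. Their bounds do not depend on the number of actions, which is a main reason to assume well-conditioned features.

Kim et al. (2024) proposed to fit every period on all $nH$ transitions. They state an $\ell_1$-error of $\tilde O(s/(\sigma\sqrt n))$ per period after a polynomial burn-in, again with no dependence on the number of actions. This would mean that splitting is only a device of the analysis. We determine how far such a guarantee can hold, in the favorable case where the data come from the well-conditioned uniform policy itself.

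We prove the following.

(a) With one penalty for all periods, as in Kim et al., reuse can require $\sigma^{-\Omega(2^H)}$ episodes. With arbitrary data-dependent penalties of size at least $1/n$, it can require $\sigma^{-\Omega(H)}$ (Theorem 3.1). Both statements hold for every choice of minimizers.

(b) For the Lasso, both bounds are tight up to the constant in the exponent and logarithmic factors (Theorem 5.1). For fixed $\sigma$ and a common penalty, the horizon at which reuse breaks down is $\log_2\log n\pm O(1)$.

(c) Our example has $\log|\mathcal A|=O(nH\log(nH))$. This is necessary up to factors polynomial in $H$, $1/\sigma$ and $\log d$ (Theorem 5.2(i)).

(d) Setting the small Lasso coefficients to zero attains the rate stated by Kim et al. on uniform data. This holds for every action set and needs neither splitting nor knowledge of $s$ and $\sigma$ (Theorem 5.2(ii)).

## 2 RELATED WORK

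Munos and Szepesvári (2008) analyzed fitted value iteration with both fresh and reused samples. Reuse is usually handled by a bound that is uniform over all possible targets (Antos et al., 2007; Jin et al., 2020; Haußmann et al., 2026). For linear value functions with arbitrary action sets, such bounds cost a power of $d$. Jain et al. (2026) showed that same-sample doubly robust policy evaluation can be inconsistent in high dimensions. We know of no earlier superpolynomial separation between reuse and splitting for Lasso value iteration.

Our construction borrows two ideas from stochastic convex optimization. Feldman (2016) defeated uniform convergence by maximizing over an exponentially large code. Amir et al. (2021) and Schliserman et al. (2025) made gradient descent overfit by letting its iterates record the training set. Outputs that encode the sample also appear in adaptive data analysis (Nissim et al., 2018). Here the loss is fixed to be the squared loss, the model is well specified, and a restricted eigenvalue condition holds. The new steps are to make the support of every Lasso solution encode the sample, and to make each backup nearly square the ratio of the error to the penalty.

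The Lasso is known to be unstable (Xu et al., 2012) and to select irrelevant correlated features (Zhao and Yu, 2006). Our upper bounds use the standard analysis of Bickel et al. (2009), thresholding as in Meinshausen and Yu (2009), and Maurey's sampling argument (see Zhang, 2002).

## 3 SPARSE VALUE ITERATION WITH REUSED DATA

### 3.1 Problem Formulation

Consider a time-homogeneous MDP with countable state space $\mathcal X$, finite action set $\mathcal A$, horizon $H\ge2$, initial law $\mathbb P_0$, and known reward $r:\mathcal X\times\mathcal A\to[0,1]$. The letter $C$ denotes absolute constants.

**Definition 3.1 (SMDP; Hao et al., 2021a).** The MDP is $s$-sparse for a known map $\phi:\mathcal X\times\mathcal A\to[-1,1]^d$ if $\mathbb P(x'|x,a)=\phi(x,a)^\top\psi(x')$, where all vectors $\psi(x')$ are supported on one unknown set $\mathcal I_\star$ of size $s$.

**Definition 3.2 (Restricted eigenvalue).** For a positive semidefinite matrix $M$, let
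$$\mathrm{RE}(M)=\min\{\beta^\top M\beta:\ |\mathcal I|\le s,\ \|\beta_{\mathcal I}\|_2=1,\ \|\beta_{\mathcal I^c}\|_1\le3\|\beta_{\mathcal I}\|_1\}.$$

Let $\Sigma^U$ be the expectation of $H^{-1}\sum_h\phi(x_h,a_h)\phi(x_h,a_h)^\top$ under the uniform policy, and put $\sigma_U=\mathrm{RE}(\Sigma^U)$. The data are $n$ independent episodes of this policy. They contain $T=nH$ transitions $(x_i,a_i,x_i')$. We call $x_i$ a *source* and $x_i'$ its *successor*, and write $\phi_i=\phi(x_i,a_i)$.

With $\Pi_{[0,H]}$ denoting clipping to $[0,H]$, define
$$V_w(x)=\Pi_{[0,H]}\Big(\max_a\{r(x,a)+\phi(x,a)^\top w\}\Big).$$
The optimal values satisfy $V_h^\star=V_{w^\star_{h+1}}$, where $w_h^\star=\sum_xV_h^\star(x)\psi(x)$ and $w^\star_{H+1}=0$.

*Value iteration with reuse* starts from $\widehat w_{H+1}=0$. For $h=H,\dots,2$ it applies a backup with penalty $\lambda=\lambda_h$ to $V=V_{\widehat w_{h+1}}$ and calls the result $\widehat w_h$. The *Lasso backup* minimizes
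$$\frac1{2T}\sum_{i=1}^T\big(V(x_i')-\phi_i^\top w\big)^2+\lambda\|w\|_1.\tag{1}$$
The *doubly robust (DR) backup* of Kim et al. first minimizes (1) with penalty $8\lambda/9$, obtaining $w^{\rm Im}$. It then minimizes
$$\frac1{2T|\mathcal A|}\sum_{i,a}\big(\tilde Y_i(a)-\phi(x_i,a)^\top w\big)^2+\lambda\|w\|_1,\tag{2}$$
where
$$\tilde Y_i(a)=\phi(x_i,a)^\top w^{\rm Im}+|\mathcal A|\,\mathbb I(a=a_i)\big(V(x_i')-\phi_i^\top w^{\rm Im}\big).$$
In this normalization their penalty is $\tilde\Theta(n^{-1/2})$ and is the same in all periods.

In period $h$, the output policy $\widehat\pi$ maximizes $r(x,a)+\phi(x,a)^\top\widehat w_{h+1}$. Its loss is
$$\mathrm{Gap}(\widehat\pi)=\mathbb E_{x\sim\mathbb P_0}\big[V_1^\star(x)-V_1^{\widehat\pi}(x)\big].$$

### 3.2 A Lower Bound for Data Reuse

**Theorem 3.1 (Lower bound).** There is an absolute constant $\sigma_0>0$ with the following property. For all $0<\sigma\le\sigma_0$, $H\ge2$ and $n\ge\sigma^{-3}$, there is a finite 3-sparse SMDP with
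$$\sigma_U\ge\sigma,\qquad d\le(nH)^{84},\qquad\log|\mathcal A|\le CnH\log(nH),$$
and an event of probability at least $0.9$, on which every run of value iteration with reuse has $\mathrm{Gap}(\widehat\pi)\ge1/64$ in each of these cases:

(i) $\lambda_2=\dots=\lambda_H\ge1/n$ and $n\le\sigma^{-2^{H-6}}$;

(ii) $\lambda_2,\dots,\lambda_H\ge1/n$ are arbitrary and $n\le\sigma^{-H/8}$.

This holds for both backups and for all choices of minimizers and greedy actions.

The event does not depend on the penalties, so they may be chosen after seeing the data. Together with Section 5, the theorem gives the following worst-case sample sizes for a small constant gap. Here $s=3$, $H$ exceeds an absolute constant, and logarithmic factors are omitted.

| Lasso value iteration | Episodes |
|---|---|
| Splitting | $\mathrm{poly}(H,1/\sigma)$ |
| Reuse, common penalty | $\sigma^{-\Theta(2^H)}$ |
| Reuse, best penalties $\lambda_h\ge1/n$ | $\sigma^{-\Theta(H)}$ |
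| Reuse with thresholding | $\mathrm{poly}(H,1/\sigma)$ |

Fix $\sigma$, take $H=\lceil\log_2\log n\rceil+6$, and let $n\to\infty$. The burn-in condition of Theorem 5.2 in Kim et al. is then met, and its error bound would force the gap to zero by (5) below. That bound therefore fails for their estimator on uniform data. The remark in Appendix B.2 disproves the lemma on which their proof rests.

Theorem 3.1 concerns these two estimators. It is not an information-theoretic bound, and it does not address the regret of their online sampling rule. We have not optimized the powers of $nH$.

## 4 PROPOSED CONSTRUCTION

The instance has trivial dynamics and many irrelevant features, which we call *decoys*. Shrinkage of a true coefficient leaves a residual that activates some decoys. The active set turns out to be an error-correcting encoding of the observed transitions. Maximization over actions decodes it and raises the values of selected observed successors by some amount $\Delta$. The next regression sees the same transitions and mistakes this rise for signal. It fits the rise with features of size about $\lambda/\Delta$, which takes total weight about $\Delta^2/\lambda$.

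### 4.1 The Instance

Throughout, $\sigma_0$ is small enough that $n$, $T$ and $1/\sigma$ exceed any required absolute constant. Put
$$\kappa=4\sqrt\sigma,\qquad L=\lceil\log_2T\rceil,\qquad N=\lfloor T/100\rfloor.$$

**States.** There are three classes.

- The *live* class $\mathcal L$ consists of groups $G_0,\dots,G_L$ of $T^3$ states each. Write $G_+=\bigcup_{\ell\ge1}G_\ell$. The law $\nu_{\mathcal L}$ is uniform within groups, gives mass $1/(400\ell^2)$ to $G_\ell$ for $\ell\ge1$, and gives the rest to $G_0$.
- The *reference* class $\mathcal R$ has $T^3$ states and uniform law $\nu_{\mathcal R}$.
- The *dead* class $\mathcal D$ is specified below and has uniform law $\nu_{\mathcal D}$.

The initial law is the average of these three laws. Every action redraws the state from the law of its current class, except for a live action *quit*, which draws from $\nu_{\mathcal D}$.

**Features.** The three true features indicate the class of the next state, with the live indicator multiplied by $\kappa$. The corresponding coordinates of $\psi$ are $\nu_{\mathcal L}/\kappa$, $\nu_{\mathcal R}$ and $\nu_{\mathcal D}$. Each decoy has a label
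$$(\ell,j,t)\in[L]\times\mathcal R\times\big(T^{-80}\mathbb Z\cap[-1,1]\big),$$
and $\ell$ is its *level*. Each label has $q$ copies, where $q$ is the least even integer with $q\ge1+96/\sigma$.

Lemma A.1 supplies three fixed objects:

- integer tags $g_y\in[T^{25}]$ for $y\in\mathcal L$;
- a matrix $Z\in[-1,1]^{\mathcal R\times G_+}$;
- a list of sign vectors indexed by the decoys, which we take as the dead states.

Put $\alpha_y=T^{-30}g_y\le T^{-5}$.

A vector $v\in\mathbb R^{G_+}$ with at most $N$ nonzero entries *names* the live state $y$ if
$$v_{z_k}=b\,g_{y_k}+c\qquad(k=1,2,3)$$
for some distinct $z_1,z_2,z_3$ in one group, distinct live states $y_1=y,y_2,y_3$, and numbers $b\ge T^{-40}$, $c\ge0$. Its *footprint* is
$$F(v)=\{(j,t):|t-(Zv)_j|\le T^{-80}\}.$$
A live state has one *code* action for each distinct footprint of a vector that names it. The rewards and decoy values are as follows.

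| State $x$ | Action | Reward | Decoy with label $(\ell,j,t)$ |
|---|---|---|---|
| $G_0$ | ordinary | $0.7+\alpha_x$ | $0$ |
| $G_+$ | ordinary | $0.7+\alpha_x$ | $4^{-\ell}\,\mathbb I(x\in G_\ell)+T^{-90}tZ_{jx}$ |
| $\mathcal L$ | half | $0.7+\alpha_x$ | $1/2$ |
| $\mathcal L$ | code $F$ | $0.7+\alpha_x$ | $\mathbb I((j,t)\in F)$ |
| $\mathcal L$ | lure | $0.65+\alpha_x$ | $1$ |
| $\mathcal L$ | quit | $0.9+\alpha_x$ | $0$ |
| $\mathcal R$ | ordinary | $1$ | $T^{-10}\,\mathbb I(x=j)-T^{-85}t^2/2$ |
| $\mathcal R$ | half | $1$ | $1/2$ |
| $\mathcal D$ | any | $0$ | that decoy's entry in $x$ |

All non-ordinary actions are placed in a fixed subset $\mathcal A_0$, just large enough to hold them at every state. We take $|\mathcal A|=T^{260}|\mathcal A_0|$ and make all remaining actions ordinary.

Let $p_\ell$ be the fraction of the $T$ sources that lie in $G_\ell$. Let $\mathcal E$ be the event that:

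1. no action of $\mathcal A_0$ is played;
2. no live or reference state is visited twice;
3. every dead state is a source, and at least $T/4$ sources lie in $\mathcal R$;
4. $p_0\ge1/5$, $\sum_{\ell\ge1}p_\ell\le1/100$, and $p_\ell\ge1/(2000\ell^2)$ for all $\ell\in[L]$.

**Lemma 4.1 (Properties of the instance).** The instance is a 3-sparse SMDP with the bounds on $\sigma_U$, $d$ and $|\mathcal A|$ stated in Theorem 3.1, and $\mathbb P(\mathcal E)\ge0.9$.

### 4.2 The Effect of One Backup

Let $\mathcal N$ be the set of successors of the sources in $G_+$. Call $V$ *regular with parameters* $B\ge0.7$ and $\Delta\ge0$ if it vanishes on $\mathcal D$, equals a constant $Y\in[1,H]$ on $\mathcal R$, and satisfies
$$V(y)=B+\alpha_y+\Delta\,\mathbb I(y\in\mathcal N)\qquad(y\in\mathcal L).$$
Since $\nu_{\mathcal L}(\mathcal N)\le T^{-2}$, a fresh sample would be very unlikely to encounter the last term.

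**Lemma 4.2 (One backup).** Assume $\mathcal E$. Let $V$ be regular with $B+\Delta\le H-1$, and let $\widehat w$ be any output of either backup with $\lambda\ge1/T$. Let $m$ be the sum of its decoy weights, and put
$$u=\kappa\widehat w_{\mathcal L},\qquad D=B+\Delta-u,\qquad X=D/\lambda.$$
Then one of the following holds.

(F) At every state of $\mathcal L\setminus\mathcal N$, every greedy action for $\widehat w$ is quit or lure.

(G) The function $V_{\widehat w}$ is regular with $\Delta'=m/2$ and $B'+\Delta'\le B+\Delta+0.8$. Moreover,
$$D\ge\frac{\lambda}{2\kappa}+\frac\Delta5,\qquad D\le10DXe^{-\sqrt{\log X}}\le m\le0.1.\tag{3}$$

Alternative (F) makes the policy suboptimal. Alternative (G) nearly squares $X$ when the penalty is fixed, so it cannot persist.

## 5 ERROR ANALYSIS

This section concerns the Lasso backup on an arbitrary SMDP with $\sigma_U\ge\sigma>0$. Fix $\delta\in(0,1)$ and put
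$$\Gamma=s/\sigma,\qquad\iota=\log(2dH/\delta),\qquad\lambda_\circ=32\sqrt{\iota/n}.$$
As in Kim et al., the error in period $h$ is measured against the exact backup:
$$\varepsilon_h=\|\widehat w_h-\bar w_h\|_1,\qquad\bar w_h=\sum_xV_{\widehat w_{h+1}}(x)\psi(x).$$

### 5.1 Matching Upper Bounds

**Theorem 5.1 (Upper bounds for any action set).** If $n\ge C(\Gamma^2+H^2)\iota$, then with probability at least $1-2\delta$:

(i) the penalties $\lambda_h=\lambda_\circ$ give $\mathrm{Gap}(\widehat\pi)\le\lambda_\circ(1224\Gamma)^{2^{H-2}}$;

(ii) the penalties $\lambda_h=\lambda_\circ(73\Gamma)^{H-h}$ give $\mathrm{Gap}(\widehat\pi)\le2\lambda_\circ(73\Gamma)^{H-1}$.

For fixed $\Gamma$ and $d$ polynomial in $n$, the first bound tends to zero when $H\le\log_2\log n-C_\Gamma$. Theorem 3.1 gives failure when $H\ge\log_2\log n+6$.

### 5.2 Conditions for Safe Reuse

The *thresholded backup* minimizes (1) and then sets to zero every coefficient of absolute value at most $\lambda$.

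**Theorem 5.2 (Polynomial guarantees).** Take $\lambda_h=\lambda_\circ$, and suppose that either

(i) the Lasso backup is used and $n\ge CH^3\Gamma^6\iota\log(2|\mathcal A|)$, or

(ii) the thresholded backup is used and $n\ge CH^2\Gamma^{11/2}\iota$.

Then, with probability at least $1-3\delta$,
$$\max_h\varepsilon_h\le73\Gamma\lambda_\circ,\qquad\mathrm{Gap}(\widehat\pi)\le146H\Gamma\lambda_\circ.$$

Part (i) shows that a counterexample must have $\log|\mathcal A|$ of order $n$, up to the stated polynomial factors. In part (ii), thresholding leaves too few nonzero coefficients to encode the sample.

For comparison, splitting makes each target independent of its fold. Azuma's inequality and Lemma A.2 then give $\mathrm{Gap}(\widehat\pi)=O(H^2\Gamma\sqrt{\iota/n})$ for $n\ge CH\Gamma^2\iota$, with a penalty of order $H\sqrt{\iota/n}$. This is the argument of Hao et al. (2021a).

## References

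Amir, I., Koren, T. and Livni, R. (2021). SGD generalizes better than GD (and regularization doesn't help). *COLT*.

Antos, A., Munos, R. and Szepesvári, C. (2007). Fitted Q-iteration in continuous action-space MDPs. *NeurIPS*.

Bickel, P., Ritov, Y. and Tsybakov, A. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*.

Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*.

Hao, B., Lattimore, T., Szepesvári, C. and Wang, M. (2021a). Online sparse reinforcement learning. *AISTATS*.

Hao, B., Duan, Y., Lattimore, T., Szepesvári, C. and Wang, M. (2021b). Sparse feature selection makes batch reinforcement learning more sample efficient. *ICML*.

Haußmann, M., Çelikok, M. M. and Kandemir, M. (2026). Fitted Q-iteration with continuous actions and adaptive data: Smoothed coverage and minimax rates. arXiv:2605.05791.

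Jain, S., Braun, G. and Imaizumi, M. (2026). High-dimensional off-policy evaluation without sample splitting using an Onsager correction. arXiv:2611.08794.

Jin, C., Yang, Z., Wang, Z. and Jordan, M. (2020). Provably efficient reinforcement learning with linear function approximation. *COLT*.

Kim, W., Iyengar, G. and Zeevi, A. (2024). A doubly robust approach to sparse reinforcement learning. *AISTATS*. arXiv:2310.15286.

Meinshausen, N. and Yu, B. (2009). Lasso-type recovery of sparse representations for high-dimensional data. *Annals of Statistics*.

Munos, R. and Szepesvári, C. (2008). Finite-time bounds for fitted value iteration. *JMLR*.

Nissim, K., Smith, A., Steinke, T., Stemmer, U. and Ullman, J. (2018). The limits of post-selection generalization. *NeurIPS*.

Schliserman, M., Sherman, U. and Koren, T. (2025). The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. *ALT*.

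Xu, H., Caramanis, C. and Mannor, S. (2012). Sparse algorithms are not stable: A no-free-lunch theorem. *IEEE TPAMI*.

Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. *JMLR*.

Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *JMLR*.

## A TECHNICAL LEMMAS

### A.1 Objects Used in the Construction

**Lemma A.1.** In the setting of Section 4.1, the following exist.

(a) Tags $g_y\in[T^{25}]$ such that any two different ordered triples, each consisting of distinct live states, satisfy
$$(g_{y_1}-g_{y_2})(g_{y_1'}-g_{y_3'})\ne(g_{y_1}-g_{y_3})(g_{y_1'}-g_{y_2'}).$$

(b) A matrix $Z\in[-1,1]^{\mathcal R\times G_+}$ such that, for each $v\ne0$ with at most $2N$ nonzero entries, fewer than $4N$ indices $j$ satisfy $|(Zv)_j|\le T^{-12}\|v\|_\infty$.

(c) A list of at most $C\sigma^{-2}\log T$ sign vectors $x$, each summing to zero over the $q$ copies of every label, for which the average of $(1,x)(1,x)^\top$ is within $\sigma/48$ of the identity in every entry.

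*Proof.* (a) Regard the tags as variables. If the two sides were the same polynomial, unique factorization would give $\{y_1,y_2\}=\{y_1',y_2'\}$ and $\{y_1,y_3\}=\{y_1',y_3'\}$, so the triples would coincide. For independent uniform tags, each equality therefore has probability at most $2T^{-25}$ by the Schwartz–Zippel lemma. There are at most $|\mathcal L|^6\le T^{24}$ pairs of triples.

(b) Draw the entries independently and uniformly from $[-1,1]$. Normalize $\|v\|_\infty=1$ and round $v$ toward zero to multiples of $T^{-13}$. This changes each $(Zv)_j$ by at most $T^{-12}$ and preserves an entry $\pm1$. There are at most $(3T^{17})^{2N}$ rounded vectors. For each of them, the events $|(Zv)_j|\le2T^{-12}$ are independent and have probability at most $2T^{-12}$. The failure probability is thus at most
$$(3T^{17})^{2N}(T^3\cdot2T^{-12})^{4N}=(12/T)^{2N}<1.$$

(c) For each label, draw an independent uniform balanced sign vector. The entries have mean zero and variance one, and their correlations have magnitude at most $1/(q-1)\le\sigma/96$. There are at most $T^{84}$ coordinates. Apply Hoeffding's inequality with accuracy $\sigma/96$ to independent draws, and take a union bound over the entries. ∎

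### A.2 Lasso Error under a Bounded Perturbation

Write $\widehat\Sigma=T^{-1}\sum_i\phi_i\phi_i^\top$ and $\|\beta\|_M^2=\beta^\top M\beta$.

**Lemma A.2.** Suppose $\mathrm{RE}(\widehat\Sigma)\ge\sigma/2$. Let the responses be $\phi_i^\top\bar w+e_i'+e_i''$, where $\bar w$ is supported on $\mathcal I_\star$, $\|T^{-1}\sum_i\phi_ie_i'\|_\infty\le\lambda/4$, and $|e_i''|\le\theta$. Then every Lasso solution satisfies
$$\|\widehat w-\bar w\|_1\le\max\{72\Gamma\lambda,\ 4\theta^2/\lambda\}.$$

*Proof.* Let $\beta=\widehat w-\bar w$ and $\mathcal I=\mathcal I_\star$. Comparing the objective at $\widehat w$ and at $\bar w$ gives
$$\tfrac12\|\beta\|_{\widehat\Sigma}^2\le\tfrac\lambda4\|\beta\|_1+\theta\|\beta\|_{\widehat\Sigma}+\lambda\big(\|\beta_{\mathcal I}\|_1-\|\beta_{\mathcal I^c}\|_1\big).$$
Since $\theta\|\beta\|_{\widehat\Sigma}\le\frac14\|\beta\|_{\widehat\Sigma}^2+\theta^2$, we obtain
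$$\|\beta\|_{\widehat\Sigma}^2+3\lambda\|\beta_{\mathcal I^c}\|_1\le5\lambda\|\beta_{\mathcal I}\|_1+4\theta^2.$$
If $\lambda\|\beta_{\mathcal I}\|_1\le\theta^2$, this yields $\|\beta\|_1\le4\theta^2/\lambda$. Otherwise $\|\beta_{\mathcal I^c}\|_1\le3\|\beta_{\mathcal I}\|_1$, and the restricted eigenvalue gives $\|\beta_{\mathcal I}\|_1^2/(2\Gamma)\le9\lambda\|\beta_{\mathcal I}\|_1$. Hence $\|\beta\|_1\le72\Gamma\lambda$. ∎

### A.3 Concentration

For a bounded function $f$ on $\mathcal X$, let $\mathbb Pf(x,a)$ be its expectation at the next state, and put
$$\xi(f)=\frac1T\sum_i\phi_i\big(f(x_i')-\mathbb Pf(x_i,a_i)\big).$$
The variance bound below has the form stated in Lemma 5.4 of Kim et al. We prove it directly.

**Lemma A.3.** If $n\ge C(\Gamma^2+H^2)\iota$, then with probability at least $1-2\delta$,
$$\mathrm{RE}(\widehat\Sigma)\ge\sigma/2,\qquad\max_h\|\xi(V_h^\star)\|_\infty\le\lambda_\circ/8.$$

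*Proof.* By Hoeffding's inequality over episodes, with probability $1-\delta$ all entries of $\widehat\Sigma-\Sigma^U$ have magnitude at most $2\sqrt{\iota/n}\le\sigma/(32s)$. The vectors in Definition 3.2 satisfy $\|\beta\|_1^2\le16s$, which gives the first claim.

Homogeneity gives $V_h^\star\le V_{h+1}^\star+1$, and hence $\mathbb PV_h^\star(x,a)\le V_h^\star(x)+1$. The function $U=H-V_h^\star\in[0,H]$ therefore satisfies
$$\mathbb P(U^2)(x,a)-(\mathbb PU(x,a))^2\le\mathbb P(U^2)(x,a)-U(x)^2+2H.$$
The left side is the conditional variance of $V_h^\star$. By telescoping, its expected sum over an episode is at most $3H^2$.

Each episode thus contributes to each coordinate of $T\xi(V_h^\star)$ a centered variable with variance at most $3H^2$ and magnitude at most $H^2$. Bernstein's inequality and a union bound give, with probability $1-\delta$,
$$\max_h\|\xi(V_h^\star)\|_\infty\le\sqrt{6\iota/n}+H\iota/n\le4\sqrt{\iota/n}.\qquad∎$$

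## B MISSING PROOFS

### B.1 Proof of Lemma 4.1

Sparsity and boundedness hold by construction. Since $q=O(T^{1/3})$,
$$d=3+qLT^3(2T^{80}+1)\le T^{84}.$$

On each of at most $T^{4N}$ supports, $F(v)$ is determined by the position of $v$ relative to at most $6T^{83}$ hyperplanes. An arrangement of $M$ hyperplanes in $\mathbb R^N$ has at most $(2M+1)^N$ faces. Hence $\log|\mathcal A|\le CT\log T$.

For each class, with probability at least $1/4$ an episode starts there and avoids $\mathcal A_0$. Take $\beta$ as in Definition 3.2, so that $\|\beta\|_1^2\le48$ and $\|\beta\|_2\ge1$. Under ordinary actions, the mean of $(\phi^\top\beta)^2$ is at least:

- $\kappa^2\beta_{\mathcal L}^2/2=8\sigma\beta_{\mathcal L}^2$ on the live class, using only $G_0$;
- $\beta_{\mathcal R}^2/2-48T^{-20}\ge\beta_{\mathcal R}^2/2-\sigma$ on the reference class;
- $\beta_{\mathcal D}^2+\|\beta_{\rm decoy}\|_2^2-\sigma$ on the dead class, by Lemma A.1(c).

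Thus $\beta^\top\Sigma^U\beta\ge(8\sigma-2\sigma)/4\ge\sigma$.

Condition 1 of $\mathcal E$ fails with probability at most $T^{-259}$. Given condition 1, condition 2 fails with probability at most $\binom{2T}2T^{-3}\le2/T$. Each class receives at least $n/4$ episodes except with probability $e^{-\Omega(n)}$, and then supplies at least $T/4$ independent sources. In that case some dead state is missed with probability at most $|\mathcal D|e^{-T/(4|\mathcal D|)}$, where $|\mathcal D|\le CT^{2/3}\log T$. By Chernoff's bound, condition 4 fails with probability at most $(L+2)e^{-\Omega(T/L^2)}$. The total is below $0.1$. ∎

### B.2 Proof of Lemma 4.2

Let $e_i=V(x_i')-\phi_i^\top\widehat w$. For a coordinate $c$, put $K_c=T^{-1}\sum_i\phi_{ic}e_i$, and let $\zeta=T^{-250}$.

**Step 1: Optimality conditions.** We claim that for both backups
$$\|\widehat w\|_1\le T^3,\qquad|K_c|\le\lambda+\zeta,\qquad\operatorname{sign}(\widehat w_c)K_c\ge\lambda-\zeta\ \text{ if }\widehat w_c\ne0.\tag{4}$$
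For the Lasso, comparison with $w=0$ gives $\|\widehat w\|_1\le H^2/(2\lambda)$. The other two statements are its subgradient conditions.

For the DR backup, define
$$\Sigma_{\rm all}=\frac1{T|\mathcal A|}\sum_{i,a}\phi(x_i,a)\phi(x_i,a)^\top,\qquad\chi=\frac1T\sum_i\phi_i\big(V(x_i')-\phi_i^\top w^{\rm Im}\big).$$
Up to a constant, (2) equals
$$\tfrac12\|w-w^{\rm Im}\|^2_{\Sigma_{\rm all}}-\chi^\top(w-w^{\rm Im})+\lambda\|w\|_1,$$
and (1) has the same form with $\widehat\Sigma$ in place of $\Sigma_{\rm all}$. Since $\|\chi\|_\infty\le8\lambda/9$, comparison with $w^{\rm Im}$ gives $\|\widehat w\|_1\le17\|w^{\rm Im}\|_1\le T^3$. On $\mathcal E$, the entries of $\Sigma_{\rm all}-\widehat\Sigma$ have magnitude at most $2T^{-260}$. The two loss gradients at $\widehat w$ therefore differ by at most $\zeta$ per coordinate. This proves (4), and in particular $|e_i|\le2T^3$.

Now replace the weights of the copies of each label by their average, and set $\widehat w_{\mathcal D}=0$. This preserves the fits at live and reference sources. It makes the fits at dead sources equal to their responses, which are zero, and it does not increase the penalty. Every Lasso minimizer must therefore have $\widehat w_{\mathcal D}=0$ and zero fit at all dead sources.

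The same holds for the DR backup. Dead sources do not contribute to $\Sigma_{\rm all}-\widehat\Sigma$, so the replacement changes the extra quadratic term only through quit. That part is a nonnegative multiple of $(w_{\mathcal D}-w^{\rm Im}_{\mathcal D})^2=w_{\mathcal D}^2$ and does not increase.

All dead states are sources, so $V_{\widehat w}=0$ on $\mathcal D$ and the dead residuals vanish.

Live and reference sources are distinct. We may thus index their residuals by the source, setting $e_x=0$ if $x$ is not a source. Put
$$E_\ell=\frac1T\sum_{x\in G_\ell}e_x,\qquad\Lambda=\sum_{j\in\mathcal R}e_j,\qquad(Ze)_j=\sum_{x\in G_+}Z_{jx}e_x.$$
For every decoy with label $(\ell,j,t)$, the correlation is
$$K(\ell,j,t)=4^{-\ell}E_\ell+T^{-11}e_j+T^{-91}t(Ze)_j-T^{-86}\Lambda t^2/2.$$
The last three terms have magnitudes at most $2T^{-8}$, $2T^{-87}$ and $T^{-82}$.

**Step 2: The decoy weights are nonnegative, and large if $u>0$.** Let $m_\ell$ be the total weight at level $\ell$. Put $c_\ell=D-4^{-\ell}m_\ell$ for $\ell\ge1$ and $c_0=D-\Delta$. Successors of sources in $G_0$ lie outside $\mathcal N$, because no live state is visited twice. Hence
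$$|e_i-c_\ell-\alpha_{x_i'}|\le T^{-87}\quad(x_i\in G_\ell),\qquad|E_\ell/p_\ell-c_\ell|\le2T^{-5}.$$

Suppose a decoy of level $\ell$ has nonzero weight with sign $\varsigma$. By (4), $\varsigma4^{-\ell}E_\ell\ge\lambda/2$. So all nonzero weights of this level have sign $\varsigma$, and $\varsigma c_\ell\ge\lambda$. Also $\varsigma D=\varsigma c_\ell+4^{-\ell}|m_\ell|>0$. It follows that every $c_\ell$ with $\ell\ge1$ lies between $0$ and $D$.

If $u>0$, condition (4) for the live feature gives
$$\frac{\lambda-\zeta}\kappa\le\sum_{\ell\ge0}E_\ell\le\max\{D,0\}-p_0\Delta+2T^{-5},$$
and so $D\ge\lambda/(2\kappa)+\Delta/5$. If $u\le0$, then $D\ge0.7$. In both cases $D\ge1/T$. Consequently all decoy weights are nonnegative, and $c_\ell\ge1/T$ for $\ell\ge1$.

Condition (4) also gives $4^{-\ell}E_\ell\le2\lambda$, whence $c_\ell\le6000\,\ell^24^\ell\lambda$. Therefore
$$m\ge m_\ell\ge4^\ell\big(D-6000\,\ell^24^\ell\lambda\big).$$
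Suppose $u>0$, so that $1/(2\kappa)\le X\le T^2$. Take the largest $\ell$ with $12000\,\ell^24^\ell\le X$. Then $1\le\ell\le L$ and $4^\ell\ge X/(48000\log^2X)$. For small $\sigma_0$,
$$m\ge\frac{DX}{96000\log^2X}\ge10DXe^{-\sqrt{\log X}}\ge D\ge1/T.$$

**Step 3: The weight is spread over one footprint.** Let $\mu_j$ be the total weight of the decoys whose second index is $j$. At a reference source,
$$|e_j-(Y-\widehat w_{\mathcal R}-T^{-10}\mu_j)|\le T^{-82}.$$
So all reference residuals are within $2T^{-7}$ of $Y-\widehat w_{\mathcal R}$. If $\widehat w_{\mathcal R}\le0$, this number is at least one. If $\widehat w_{\mathcal R}>0$, their average is at least $\lambda-\zeta$ by (4). In both cases each is at least $1/(2T)$. Hence $1/8\le\Lambda\le2T^4$, and (4) forces $\widehat w_{\mathcal R}\ge0$.

Let $(\ell,j,t)$ carry positive weight. By (4), its correlation is at least that of any other label minus $2\zeta$. Comparing it with $(\ell,j',t)$ for a source $j'$ gives $e_j\ge e_{j'}-5T^{-76}>0$. Thus $j$ is a source and $\mu_j\le\mu_{j'}+6T^{-66}$. Averaging over the at least $T/4$ sources $j'$ yields
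$$\mu_j\le4m/T+T^{-3}\qquad\text{for all }j.$$

As a function of $t$, the correlation equals a constant minus $T^{-86}\Lambda(t-t_j)^2/2$, where
$$t_j=T^{-5}(Ze)_j/\Lambda\in[-1,1].$$
Comparison with the grid point nearest to $t_j$ gives $(t-t_j)^2\le T^{-160}/4+32T^{-164}$. So $|t-t_j|\le0.6\,T^{-80}$.

Define $v^\circ\in\mathbb R^{G_+}$ to be zero off the sources, and set
$$v^\circ_{x_i}=T^{-5}\Lambda^{-1}(c_\ell+\alpha_{x_i'})\qquad(x_i\in G_\ell,\ \ell\ge1).$$
By Step 2, $|t_j-(Zv^\circ)_j|\le8T^{-91}$. All decoy weight therefore lies on the footprint $F(v^\circ)$.

**Step 4: The code actions identify $\mathcal N$.** The vector $v^\circ$ has at most $N$ nonzero entries. Within a group they have the form $b^\circ g_{x_i'}+c$, with $b^\circ=T^{-35}/\Lambda\ge T^{-40}$ and $c\ge0$. Every group has at least three sources, and their successors are distinct. So $v^\circ$ names every $y\in\mathcal N$, and each such state has a code action that collects the full weight $m$.

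Now let $v$ name a state $y\notin\mathcal N$, with witnesses $z_k,y_k,b,c$. We claim that $\|v-v^\circ\|_\infty\ge T^{-66}$. Suppose not. Since $v_{z_k}\ge T^{-40}$, each $z_k$ is a source. Let $y_k'\in\mathcal N$ be its successor. For $k=2,3$,
$$|b(g_{y_1}-g_{y_k})-b^\circ(g_{y_1'}-g_{y_k'})|\le2T^{-66}.$$
Eliminating $b^\circ$ gives
$$b\,\big|(g_{y_1}-g_{y_2})(g_{y_1'}-g_{y_3'})-(g_{y_1}-g_{y_3})(g_{y_1'}-g_{y_2'})\big|\le4T^{-41}<b.$$
The integer inside the absolute value is thus zero. Lemma A.1(a) then gives $y=y_1'\in\mathcal N$, a contradiction.

By the claim and Lemma A.1(b), the footprints $F(v)$ and $F(v^\circ)$ intersect at fewer than $4N\le T/25$ indices $j$. Every code action at $y$ therefore collects at most
$$(T/25)(4m/T+T^{-3})\le0.16\,m+T^{-2}.$$
This is at most $m/2$ when $m\ge1/T$.

**Step 5: The two alternatives.** Subtract $\alpha_y$ from all estimated action values at a live state $y$. Quit then has value $0.9$, and lure has value $0.65+u+m$.

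If $m<1/T$, Step 2 implies $u\le0$. Every action other than quit has value at most $0.7+1/T$, so (F) holds.

Otherwise, the best value among ordinary, half and code actions is exactly
$$0.7+u+\frac m2+\frac m2\,\mathbb I(y\in\mathcal N).$$
If (F) fails, then $0.7+u+m/2\ge\max\{0.9,\ 0.65+u+m\}$. This gives $m\le0.1$ and $u>0$, so (3) follows from Step 2.

Set $B'=0.7+u+m/2$ and $\Delta'=m/2$. Since $u\le B+\Delta$, we have $B'+\Delta'\le B+\Delta+0.8$, and no live value is clipped. On $\mathcal R$ the half action is best, so $V_{\widehat w}$ equals the constant $\min\{H,1+\widehat w_{\mathcal R}+m/2\}\in[1,H]$. On $\mathcal D$ it vanishes by Step 1. This proves (G). ∎

**Remark.** Lemma 5.3 of Kim et al. asserts, for any sampling policy, that $\|\xi(V_w-V_h^\star)\|_\infty=\tilde O(\rho/\sqrt T)$ uniformly over $\|w-w^\star_{h+1}\|_1\le\rho$. This is false without a dependence on the action set. Take $v_{x_i}=\alpha_{x_i'}$ on the sources in $G_+$ and zero elsewhere. Form $w$ by adding to $w_H^\star$ decoy weight $\rho=0.1$, spread evenly over $j\in\mathcal R$ within $F(v)$. The argument of Step 4 gives $V_w-V^\star_{H-1}=(\rho/2)(1+\mathbb I_{\mathcal N})$ on $\mathcal L$. On $\mathcal E$, the live coordinate of $\xi(V_w-V_{H-1}^\star)$ is then of order $\kappa\rho$, however large $T$ is.

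### B.3 Proof of Theorem 3.1

Work on $\mathcal E$. The first target $V_{\widehat w_{H+1}}$ is regular with $B=0.9$ and $\Delta=0$. As long as (G) holds, the target of the $k$-th backup is regular with $B+\Delta\le0.9+0.8(k-1)\le H-1$. So Lemma 4.2 continues to apply.

Suppose (G) holds at all $H-1$ backups, and index their quantities by $k=1,\dots,H-1$. By (3),
$$X_k\ge\frac1{2\kappa}\ge\sigma^{-1/4},\qquad D_{k+1}\ge\frac{m_k}{10}\ge D_kX_ke^{-\sqrt{\log X_k}},\qquad D_k\le0.1.$$

In case (i), put $z_k=\log X_k\ge4$. The penalty is constant, so $z_{k+1}\ge2z_k-\sqrt{z_k}$. This implies $\sqrt{z_{k+1}}-1\ge\sqrt2(\sqrt{z_k}-1)$. Therefore
$$z_{H-1}\ge2^{H-4}z_1\ge2^{H-6}\log(1/\sigma)\ge\log n.$$
Hence $D_{H-1}=\lambda X_{H-1}\ge1$, a contradiction.

In case (ii), we have $D_1\ge\sigma^{-1/4}/n$ and $D_{k+1}\ge D_k\sqrt{X_k}\ge\sigma^{-1/8}D_k$. Hence $D_{H-1}\ge\sigma^{-H/8}/n\ge1$, again a contradiction.

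So (F) holds at some backup. In some period $h\le H-1$, the policy then plays quit or lure throughout $\mathcal L\setminus\mathcal N$. Before the last period, both actions have $V^\star-Q^\star\ge1/20$. An episode that starts live either quits before period $h$ or draws its period-$h$ state from $\nu_{\mathcal L}$. The gap equals the expected sum of the nonnegative terms $V^\star-Q^\star$ along the episode, so
$$\mathrm{Gap}(\widehat\pi)\ge\frac13\,(1-T^{-2})\,\frac1{20}\ge\frac1{64}.\qquad∎$$

### B.4 Proof of Theorem 5.1

Put $\widehat V_h=V_{\widehat w_{h+1}}$ and $S_h=\sum_{k=h+1}^H\varepsilon_k$. At every state-action pair,
$$|\phi^\top\widehat w_h-\mathbb P\widehat V_h|\le\varepsilon_h.$$
Maximization and clipping are nonexpansive, so backward induction gives
$$\|\widehat V_h-V_h^\star\|_\infty\le S_h,\qquad\|\widehat V_h-V_h^{\widehat\pi}\|_\infty\le S_h,\qquad\mathrm{Gap}(\widehat\pi)\le2S_1.\tag{5}$$

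Work on the event of Lemma A.3. Split the regression noise into the parts due to $V_h^\star$ and to $\widehat V_h-V_h^\star$. The second part is bounded by $2S_h$, so Lemma A.2 gives
$$S_{h-1}\le S_h+\max\{72\Gamma\lambda_h,\ 16S_h^2/\lambda_h\},\qquad S_H=0.$$

For (i), let $y_h=\max\{S_h/\lambda_\circ,72\Gamma\}$. Then $y_{H-1}=72\Gamma$ and $17y_{h-1}\le(17y_h)^2$. Hence $17y_1\le(1224\Gamma)^{2^{H-2}}$.

For (ii), extend the schedule to $h=1$. If $S_h\le\lambda_h$, then $S_{h-1}\le73\Gamma\lambda_h=\lambda_{h-1}$. Hence $S_1\le\lambda_\circ(73\Gamma)^{H-1}$.

Both claims now follow from (5). ∎

### B.5 Proof of Theorem 5.2

Put
$$\rho=73H\Gamma^{3/2}\lambda_\circ,\qquad\eta=\lambda_\circ/(32\rho).$$
Let $M=\lceil2\log(2|\mathcal A|)/\eta^2\rceil$ in case (i) and $M=\lceil73\Gamma/\eta\rceil$ in case (ii). In both cases the assumption on $n$ gives $T\ge4M\iota/\eta^2$.

Let $\mathcal G$ consist of all averages of $M$ vectors, each of which is zero or $\pm\rho$ times a coordinate vector. This set is deterministic and has at most $(2d+1)^M$ elements. For $\gamma\in\mathcal G$, we have $\|V_{w^\star_{h+1}+\gamma}-V_h^\star\|_\infty\le\rho$. By Azuma's inequality and a union bound, with probability $1-\delta$,
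$$\max_{h,\ \gamma\in\mathcal G}\|\xi(V_{w^\star_{h+1}+\gamma}-V_h^\star)\|_\infty\le4\rho\sqrt{M\iota/T}\le\lambda_\circ/16.$$
Work on this event and on the event of Lemma A.3.

We prove by backward induction that $\varepsilon_h\le73\Gamma\lambda_\circ$. In case (ii) we also prove that $\widehat w_h-w_h^\star$ has at most $73\Gamma$ nonzero entries. Assume these statements for all later periods, and let $v=\widehat w_{h+1}-w^\star_{h+1}$.

If $h=H$, then $v=0$. Otherwise $\bar w_{h+1}-w^\star_{h+1}$ is supported on $\mathcal I_\star$, and by (5) its inner product with every feature vector has magnitude at most $S_{h+1}$. The restricted eigenvalue bounds its $\ell_1$-norm by $\sqrt\Gamma S_{h+1}$. Thus
$$\|v\|_1\le\varepsilon_{h+1}+\sqrt\Gamma S_{h+1}\le\rho.$$

Let $\nu$ be the probability measure $(2T)^{-1}\sum_i\big(\delta_{x_i'}+\mathbb P(\cdot|x_i,a_i)\big)$. We claim that some $\gamma\in\mathcal G$ satisfies
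$$\sum_x\nu(x)\max_a|\phi(x,a)^\top(v-\gamma)|\le\eta\rho.\tag{6}$$
In case (ii), round $v$ toward zero to multiples of $\rho/M$. The $\ell_1$-error is at most $73\Gamma\rho/M\le\eta\rho$.

In case (i), average $M$ independent random vectors. Each equals $\rho\operatorname{sign}(v_j)$ times the $j$-th coordinate vector with probability $|v_j|/\rho$, and is zero otherwise. By Hoeffding's maximal inequality, the expectation of the left side of (6) is at most $\rho\sqrt{2\log(2|\mathcal A|)/M}\le\eta\rho$.

Since $\|\xi(f)\|_\infty\le2\sum_x\nu(x)|f(x)|$ for every $f$, we conclude that
$$\|\xi(\widehat V_h)\|_\infty\le\lambda_\circ/8+\lambda_\circ/16+2\eta\rho=\lambda_\circ/4.$$
Lemma A.2 with $\theta=0$ bounds the Lasso error by $72\Gamma\lambda_\circ$. In case (ii), thresholding adds at most $s\lambda_\circ\le\Gamma\lambda_\circ$ to this error and retains at most $72\Gamma$ coordinates outside $\mathcal I_\star$. This closes the induction, and (5) gives the bound on the gap. ∎
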